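\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\defn}{\triangleq}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\errJS}{\mathcal{E}^{\mathsf{JS}}}
\newcommand{\fmmse}{\vec{f}_{\mathsf{mmse}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Regularization by Local Denoising:\\ The Price of Jacobian Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reehorst and Schniter showed that the residual of a denoiser is the gradient of an explicit regularizer only if the denoiser has a symmetric Jacobian, and that popular denoisers lack this symmetry.
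Without other constraints symmetry is free, because the minimum mean-squared error (MMSE) denoiser has it.
We ask whether it remains free for denoisers with a bounded receptive field.
It does not: for every $R$, there is a prior under which a $3\times3$ denoiser beats all symmetric denoisers of radius $R$.
We then determine how fast the loss can be made to vanish.
For every prior and noise variance $\nu$, we construct a regularizer whose denoiser has radius $R$ and comes within $O(\nu r^2/R^2)$ per pixel of the best unconstrained denoiser of radius $r$.
The usual averaging of equal-sized patches achieves only order $\nu r/R$.
Finally, we show that the quadratic rate is optimal up to logarithmic factors once $r$ exceeds a power of $\log(R/r)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that an image $\vec{x}\in\Real^N$ is to be recovered from measurements $\vec{y}$, using a loss $\ell(\vec{x};\vec{y})$ and an image denoiser $\vec{f}:\Real^N\to\Real^N$.
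The regularization by denoising (RED) algorithms of Romano, Elad, and Milanfar \cite{Romano} look for a solution of
\begin{align}
\nabla\ell(\vec{x};\vec{y})+\lambda\big(\vec{x}-\vec{f}(\vec{x})\big)=\vec{0}.
\label{eq:red}
\end{align}
This is the stationarity condition of the cost $\ell+\lambda\rho$ when the regularizer $\rho$ obeys
\begin{align}
\vec{f}(\vec{x})=\vec{x}-\nabla\rho(\vec{x}).
\label{eq:grad}
\end{align}

Reehorst and Schniter \cite{Reehorst} observed that \eqref{eq:grad} requires \emph{Jacobian symmetry} (JS), and found that the median filter, non-local means, BM3D, TNRD, and DnCNN all violate it.
They proposed to view such denoisers as approximations of the MMSE denoiser within a restricted function class, which need not respect JS.
Later work enforced \eqref{eq:grad} by design \cite{Cohen,Hurault}.

This raises a question: Is asymmetry merely a defect that a better design would remove, or does it buy accuracy?
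In an unrestricted class it buys nothing, since the MMSE denoiser has JS \cite{Reehorst}.
But the five denoisers above, as normally implemented, share a restriction.
Each output pixel depends only on the input pixels within some radius.
We therefore compare the best denoiser of radius $r$ with the best JS denoiser of a larger radius $R$.

Let $\Delta_d(r,R)$ be the worst-case excess per-pixel mean-squared error (MSE) of the latter, in units of the noise variance, over all priors on $d$-dimensional images of any size.
Our main result is that, for $R\ge2r$,
\begin{align}
\frac{c}{\ln^6(R/r)}\Big(\frac rR\Big)^2
\le\Delta_d(r,R)\le205\,d^2\Big(\frac rR\Big)^2 .
\label{eq:main}
\end{align}
The upper bound holds for all $r\ge1$.
The lower bound holds for $r\ge C\ln^3(R/r)$, where $c,C>0$ are absolute constants.
We also prove that $\Delta_2(1,R)>0$ for every $R$.
Thus no fixed enlargement of the receptive field makes JS free, but every prior admits an explicit local regularizer whose loss is of second order.

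Section~\ref{sec:back} gives definitions and background.
Section~\ref{sec:upper} constructs the regularizer, after showing that standard patch averaging has first-order loss.
Section~\ref{sec:impossible} shows that a $3\times3$ denoiser cannot always be matched.
Section~\ref{sec:lower} proves the lower bound in \eqref{eq:main} and discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:back}

\subsection{Local Denoisers}

Pixels are indexed by a finite box $\Omega\subset\Int^d$ with $|\Omega|=N$.
The image $\vec{x}$ is drawn from an arbitrary prior with finite second moments, and the denoiser sees
\begin{align}
\vec{z}=\vec{x}+\vec{e},\qquad\vec{e}\sim\mathcal{N}(\vec{0},\nu\vec{I}),
\end{align}
with $\vec{e}$ independent of $\vec{x}$.
We write $\mse(\vec{f})\defn\E\|\vec{f}(\vec{z})-\vec{x}\|^2/N$.
For $\Lambda\subset\Int^d$, the restriction of $\vec{z}$ to $\Lambda\cap\Omega$ is denoted by $\vec{z}_\Lambda$.

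A denoiser has \emph{radius} $r$ if each $f_n(\vec{z})$ depends only on the pixels in the window $W_r(n)\defn\{k:\|k-n\|_\infty\le r\}$.
The least MSE among such denoisers is denoted by $\err_r$, and it is attained by $f_n(\vec{z})=\E\{x_n|\vec{z}_{W_r(n)}\}$.
We write $\fmmse(\vec{z})\defn\E\{\vec{x}|\vec{z}\}$ and $\err_\infty\defn\mse(\fmmse)$.
By orthogonality,
\begin{align}
\mse(\vec{f})=\err_\infty+\tfrac1N\E\|\fmmse(\vec{z})-\vec{f}(\vec{z})\|^2 .
\label{eq:pyth}
\end{align}

\subsection{The Price of Symmetry}

We call $\vec{f}$ a \emph{JS denoiser} if \eqref{eq:grad} holds on $\Real^N$ for some continuously differentiable $\rho$.
By the Poincar\'e lemma and mollification, this includes every locally Lipschitz denoiser whose Jacobian is symmetric almost everywhere.
We do not allow jumps across decision boundaries, since every piecewise-constant denoiser would then count as symmetric.

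Let $\errJS_R$ be the infimum of the MSE over JS denoisers of radius $R$, and define
\begin{align}
\Delta_d(r,R)\defn\sup_{\Omega,\ \text{prior}}\frac{\errJS_R-\err_r}{\nu}.
\end{align}
By scaling, $\Delta_d$ does not depend on $\nu$.

\subsection{Tweedie Regularization of Patches}

Let $p_\Lambda$ be the density of $\vec{z}_\Lambda$, and put $\rho_\Lambda(\vec{z})\defn-\nu\ln p_\Lambda(\vec{z}_\Lambda)$, or zero if $\Lambda$ misses $\Omega$.
This is the Tweedie regularizer of \cite{Reehorst}, applied to a patch.
Tweedie's formula \cite{Efron} states that
\begin{align}
\frac{\partial\rho_\Lambda(\vec{z})}{\partial z_n}=z_n-\E\{x_n|\vec{z}_\Lambda\},\qquad n\in\Lambda\cap\Omega .
\label{eq:tweedie}
\end{align}
Take weights $w_\Lambda\ge0$ with $\sum_{\Lambda\ni n}w_\Lambda=1$ for every $n$.
Then
\begin{align}
\rho=\sum_\Lambda w_\Lambda\rho_\Lambda,\qquad
f_n(\vec{z})=\sum_{\Lambda\ni n}w_\Lambda\E\{x_n|\vec{z}_\Lambda\}
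\label{eq:patch}
\end{align}
satisfy \eqref{eq:grad}.
If all patches have $\ell_\infty$-diameter at most $R$, then $\vec{f}$ has radius $R$.
Sums of patch log-densities are familiar from the expected patch log-likelihood \cite{Zoran} and from patch-based diffusion priors \cite{Hu}.

\section{A Regularizer with Second-Order Loss}\label{sec:upper}

In this section, we show that the choice of weights in \eqref{eq:patch} affects the order of the loss.

\subsection{Patches of One Size}

The standard choice gives equal weight to all cubes of side $R+1$.
At most a fraction $2dr/(R+1)$ of the cubes containing $n$ fail to contain $W_r(n)$, and each of those estimates $x_n$ with MSE at most $\nu$.
Jensen's inequality therefore gives
\begin{align}
\mse(\vec{f})\le\err_r+\frac{2dr}{R+1}\,\nu .
\label{eq:jensen}
\end{align}
The order in $R$ is not an artifact of this argument.

\begin{lemma}[First-order loss]\label{lem:single}
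Let $d=1$, $R\ge4$, and $R\equiv1\pmod3$.
For some Gaussian prior, equal weighting of the patches of length $R+1$ gives $\mse(\vec{f})\ge\err_1+\nu/(891(R+1))$.
\end{lemma}
\begin{proof}
Take $\nu=1$.
The triples $(a,b,c)=(3k-1,3k,3k+R)$ partition $\Int$.
Choose an interval $\Omega$ so long that the triples inside it cover at least half of its pixels, and set the other pixels to zero.
Make those triples independent zero-mean Gaussian vectors with the positive definite covariance
\[
\begin{bmatrix}2&3/2&3/2\\3/2&2&3/10\\3/2&3/10&2\end{bmatrix}.
\]
Let $\vec{g}$ be the best denoiser of radius $1$.
Then $g_a=\E\{x_a|z_a,z_b\}$, $g_b=\frac29z_a+\frac59z_b$, and $g_c=\frac23z_c$.
Since $x_n-g_n$ is orthogonal to $g_n$,
\[
\E(x_n-f_n)^2-\E(x_n-g_n)^2\ge-2\E\{(x_n-g_n)f_n\}.
\]
No patch contains both $a$ and $c$, so the right side is zero for $n=a$.
Exactly one patch contains both $b$ and $c$.
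Hence the coefficient of $z_c$ in $f_b$, and that of $z_b$ in $f_c$, equal $10/(297(R+1))$.
All other terms of $f_b$ and $f_c$ are orthogonal to the respective errors.
Finally, $\E\{(x_b-g_b)z_c\}=-\frac15$ and $\E\{(x_c-g_c)z_b\}=\frac1{10}$.
Thus each of the at least $N/6$ triples contributes an excess of at least $2/(297(R+1))$.
\end{proof}

\subsection{Patches of Many Sizes}

In Lemma~\ref{lem:single}, pixel $b$ sees the distant pixel $c$ only when it cannot see its neighbor $a$, and so it misinterprets $z_c$.
The remedy is to mix patch sizes, so that most of what a pixel sees from the edge of one patch is also seen from the interior of many others.

Fix integers $R\ge r\ge1$ and let $T\defn\lfloor R/r\rfloor$.
Partition $\Int^d$ into a grid of cubic \emph{cells} of side $r$.
To each box $\Lambda$ made of $t_1\times\dots\times t_d$ cells, with $1\le t_i\le T$, assign the weight
\begin{align}
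w_\Lambda\defn\prod_{i=1}^d\frac{6\,(T+1-t_i)}{T(T+1)(T+2)} .
\label{eq:weights}
\end{align}
These boxes have diameter less than $R$.
The weights of those containing a given pixel sum to one, because $\sum_{t=1}^Tt(T+1-t)=T(T+1)(T+2)/6$.

\begin{theorem}[Second-order loss]\label{thm:upper}
For every prior, the JS denoiser of radius $R$ defined by \eqref{eq:patch} and \eqref{eq:weights} satisfies, at every pixel $n$,
\[
\E(x_n-f_n)^2\le\E\big(x_n-\E\{x_n|\vec{z}_{W_r(n)}\}\big)^2+205\,d^2\frac{r^2}{R^2}\,\nu .
\]
In particular, $\Delta_d(r,R)\le205\,d^2(r/R)^2$.
\end{theorem}
\begin{proof}
Fix $n$, and regard $\Lambda\ni n$ as a random box with probabilities $w_\Lambda$.
We use ``$\avg$'' for expectation over $\Lambda$.
In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the law of $(\vec{x},\vec{z})$.

Suppose that $\Lambda$ extends $a_i$ cells below and $b_i$ cells above the cell of $n$ in direction $i$.
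The pairs $(a_i,b_i)$ are independent across $i$, with probabilities proportional to $T-a_i-b_i$ on $a_i+b_i\le T-1$.
Call $\Lambda$ \emph{bad} if one of these $2d$ extents is zero.
Each is zero with probability $3/(T+2)$, so
\begin{align}
\avg\{1_{\mathrm{bad}}\}\le\epsilon\defn\frac{6d}{T+1}.
\end{align}
Let $\Lambda^+$ be obtained from $\Lambda$ by raising each zero extent to one.
It contains both $\Lambda$ and $W_r(n)$.
Put $g\defn\E\{x_n|\vec{z}_{W_r(n)}\}$ and
\begin{align*}
u_\Lambda&\defn\E\{x_n|\vec{z}_{\Lambda^+}\}-g,\\
v_\Lambda&\defn\E\{x_n|\vec{z}_{\Lambda^+}\}-\E\{x_n|\vec{z}_\Lambda\},
\end{align*}
so that $f_n-g=\avg\{u_\Lambda-v_\Lambda\}$.
Let $H^2\defn\avg\|u_\Lambda\|^2$.

We have $v_\Lambda=0$ unless $\Lambda$ is bad, and always
$\|v_\Lambda\|\le\|x_n-\E\{x_n|\vec{z}_\Lambda\}\|\le\|x_n-z_n\|=\sqrt\nu$.
Since $u_\Lambda$ and $v_\Lambda$ are functions of $\vec{z}_{\Lambda^+}$,
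\[
\langle x_n-g,\,u_\Lambda-v_\Lambda\rangle=\|u_\Lambda\|^2-\langle u_\Lambda,v_\Lambda\rangle .
\]
Also $\|f_n-g\|\le H+\epsilon\sqrt\nu$.
Expanding the square, we get
\begin{align}
&\|x_n-f_n\|^2-\|x_n-g\|^2\nonumber\\
&\ \le-2H^2+2\sqrt\nu\,\avg\{\|u_\Lambda\|1_{\mathrm{bad}}\}+(H+\epsilon\sqrt\nu)^2 .
\label{eq:expand}
\end{align}

The key step is to bound the middle term using $H$.
Enlarging $\Lambda$ enlarges $\Lambda^+$, so $\|u_\Lambda\|$ is nondecreasing in each extent.
Condition on all extents except $a_1$.
The value of $\|u_\Lambda\|$ at $a_1=0$ is then at most its conditional mean.
With $k\defn T-b_1$, the conditional probability of $a_1=0$ is $2/(k+1)$.
Therefore
\[
\avg\{\|u_\Lambda\|1_{a_1=0}\}\le\avg\frac{2\|u_\Lambda\|}{k+1}
\le H\Big(\avg\frac4{(k+1)^2}\Big)^{1/2}.
\]
Each $k\in\{1,\dots,T\}$ has probability $3k(k+1)/(T(T+1)(T+2))$, and so
\[
\avg\frac4{(k+1)^2}=\frac{12\sum_{k=1}^T\frac{k}{k+1}}{T(T+1)(T+2)}\le\frac{12}{(T+1)^2}.
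\]
Summing over the $2d$ extents gives $\avg\{\|u_\Lambda\|1_{\mathrm{bad}}\}\le\kappa H$ with $\kappa\defn7d/(T+1)$.
The right side of \eqref{eq:expand} is thus at most
\begin{align*}
-H^2+2(\kappa+\epsilon)\sqrt\nu H+\epsilon^2\nu
&\le\big((\kappa+\epsilon)^2+\epsilon^2\big)\nu\\
&=205\,d^2\nu/(T+1)^2 .
\end{align*}
The claim follows from $T+1>R/r$.
\end{proof}

The weights do not depend on the prior or on $\nu$.
By convexity, the bound survives averaging over the $r^d$ placements of the cell grid, which makes the weights shift-invariant.

\subsection{Use within RED}

The regularizer of Theorem~\ref{thm:upper} is smooth, and it is bounded below because each $p_\Lambda$ is bounded.
Differentiating \eqref{eq:tweedie} shows that the Hessian of $\rho_\Lambda$ on its patch is $\vec{I}-\Cov(\vec{x}_\Lambda|\vec{z}_\Lambda)/\nu$.
Hence the Hessian of $\rho$ is at most $\vec{I}$.
By the majorization argument of \cite[Sec.~V-C]{Reehorst}, the RED fixed-point iteration
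\[
\vec{x}_{k+1}\in\arg\min_{\vec{x}}\Big\{\ell(\vec{x};\vec{y})+\frac\lambda2\|\vec{x}-\vec{f}(\vec{x}_k)\|^2\Big\}
\]
never increases $\ell+\lambda\rho$.
So any denoiser of radius $r$ can be replaced by one for which RED descends an explicit cost, at an excess MSE of $\varepsilon\nu$, using radius $O(dr/\sqrt\varepsilon)$.

\section{Impossibility of Exact Matching}\label{sec:impossible}

Theorem~\ref{thm:upper} leaves a small loss.
One might expect a better construction to remove it, which leads us to ask:
\begin{quote}\em
Is there a radius $R$ such that, for every prior, some JS denoiser of radius $R$ is as accurate as the best $3\times3$ denoiser?
\end{quote}
We show that there is not.
From here on, $\nu=1$.

\subsection{Gated Dots}

Informally, our prior shows a dot at a random position on a long path.
A pixel near the midpoint, the \emph{gate}, indicates which half of the path is more likely.
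This matters for denoising only when the dot is near the gate, where a local denoiser sees both.
A regularizer, however, must carry the difference in log-probability all along the path, and a local one loses sight of the gate.

Formally, fix $L,A>0$ and an integer $K\ge1$.
Let the pairs $(u_c,\sigma_c)\in[-L,L]\times\{\pm1\}$, for $c=1,\dots,K$, be independent with density
\begin{align}
\pi(u,\sigma)\defn\frac{1+\frac12\sigma\sgn u}{4L}.
\label{eq:pi}
\end{align}
Both marginals of $\pi$ are uniform.
A \emph{gated-dot prior} is the law of
\begin{align}
\vec{x}=\sum_{c=1}^K\big(\vec{\gamma}_c(u_c)+A\sigma_c\vec{1}_{n_c}\big).
\end{align}
Here the gates $n_1,\dots,n_K$ are distinct pixels, and $\vec{1}_n$ is a standard basis vector.
Each $\vec{\gamma}_c:[-L,L]\to\Real^N$ is continuous and piecewise linear, vanishes at all gates, and satisfies $\|\vec{\gamma}_c'\|^2\le2A^2$.
We will build these paths from $\tri(u)\defn\max\{1-|u|,0\}$.

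\subsection{Error of Symmetric Denoisers}

\begin{lemma}[Loop bound]\label{lem:loop}
Suppose that a gated-dot prior has the following properties for each $c$.
\begin{enumerate}
\item $\vec{\gamma}_c(u)$ vanishes on $W_R(n_c)$ whenever $|u|\ge L/2$.
\item One can guess $\sigma_c$ from $z_{n_c}$, and $\sgn u_c$ from the other pixels of $\vec{z}$, each with error probability at most $1/250$.
\end{enumerate}
Then $\errJS_R-\err_\infty\ge K/(11NA^2L^2)$.
\end{lemma}
\begin{proof}
Let $\vec{f}$ be a JS denoiser of radius $R$ and finite MSE, with regularizer $\rho$.
Let $p$ be the density of $\vec{z}$ and put $\Psi\defn\ln p+\rho$.
By \eqref{eq:tweedie}, $\nabla\Psi=\fmmse-\vec{f}$.

Fix $c$.
Let $\vec{z}(u,\sigma)$ be the noisy image obtained by setting $(u_c,\sigma_c)=(u,\sigma)$ while keeping the other pairs and the noise.
With an independent $b$ uniform on $[L/2,L]$, define
\[
D[F]\defn\E\Big\{\sum_{\sigma,\tau=\pm1}\sigma\tau\,F\big(\vec{z}(\tau b,\sigma)\big)\Big\}.
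\]

We first show that $D[\rho]=0$.
The difference $\rho(\vec{z}(u,1))-\rho(\vec{z}(u,-1))$ is the integral of $z_{n_c}-f_{n_c}(\vec{z})$ along a segment in direction $\vec{1}_{n_c}$.
The integrand depends only on the pixels in $W_R(n_c)$.
By property 1, the difference is the same at $u=b$ and at $u=-b$.

Next we show that $D[\ln p]\ge2$.
Let $\vec{z}'$ be $\vec{z}$ without pixel $n_c$, and put $\alpha\defn\E\{\sigma_c|z_{n_c}\}$ and $\beta\defn\E\{\sgn u_c|\vec{z}'\}$.
Integrating \eqref{eq:pi} against the Gaussian likelihood gives
\[
p(\vec{z})=p_1(z_{n_c})\,p_2(\vec{z}')\,\big(1+\tfrac12\alpha\beta\big),
\]
where $p_1$ and $p_2$ are the marginal densities.
The first two factors cancel in $D[\ln p]$.
If $\alpha\beta$ equaled $\sigma\tau$, the third would contribute $2\ln3$.
The function $t\mapsto\ln(1+t/2)$ is $1$-Lipschitz on $[-1,1]$, and
\[
|\alpha\beta-\sigma\tau|\le(1-\sigma\alpha)+(1-\tau\beta).
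\]
By property 2, $\E\{1-\sigma_c\alpha\}=\E(\sigma_c-\alpha)^2\le4/250$, and likewise $\E\{1-\beta\sgn u_c\}\le4/250$.
For uniform $\tau$, the variable $\tau b$ has the law of $u_c$ given $|u_c|\ge L/2$, and this conditioning at most doubles the second bound.
Summing over the four sign pairs,
\[
D[\ln p]\ge2\ln3-4\cdot\tfrac{4+8}{250}>2 .
\]

Thus $D[\Psi]\ge2$.
Put $\omega(u)\defn\Pr\{b>|u|\}$.
Integrating along the path of the dot gives
\begin{align*}
D[\Psi]&=\E\sum_\sigma\sigma\int_{-L}^L\omega(u)\,\nabla\Psi(\vec{z}(u,\sigma))^{\!\top}\vec{\gamma}_c'(u)\,du\\
&=\E\{\nabla\Psi(\vec{z})^{\!\top}\vec{v}_c\},
\end{align*}
where $\vec{v}_c\defn\sigma_c\,\omega(u_c)\vec{\gamma}_c'(u_c)/\pi(u_c,\sigma_c)$.
Fubini's theorem applies because $\vec{v}_c$ is bounded and $\nabla\Psi(\vec{z})$ is square integrable.

The vectors $\vec{v}_c$ are independent, and
$\E\vec{v}_c=\sum_\sigma\sigma\int\omega\vec{\gamma}_c'\,du=\vec{0}$.
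Moreover,
\[
\E\|\vec{v}_c\|^2\le2A^2\sum_\sigma\int_{-L}^L\frac{du}{\pi(u,\sigma)}=\frac{128}3A^2L^2 .
\]
Summing over $c$ and applying Cauchy--Schwarz,
\[
(2K)^2\le\E\|\nabla\Psi(\vec{z})\|^2\cdot\frac{128}3KA^2L^2 .
\]
Together with \eqref{eq:pyth}, this proves the lemma.
\end{proof}

\subsection{Error of Unconstrained Denoisers}

Let $\xi$ denote the collection of all pairs $(u_c,\sigma_c)$.
To bound $\err_r$, we restrict $\xi$ to a likely set on which the posterior mean is local.

\begin{lemma}[Localization]\label{lem:local}
Suppose that $|x_n|\le B$ for all $n$.
For each $n$, let $S_n(\vec{\zeta})$ be a set of values of $\xi$, depending measurably on $\vec{\zeta}\in\Real^N$, with $\Pr\{\xi\notin S_n(\vec{z})\}\le\epsilon$.
Put
\[
g_n(\vec{\zeta})\defn\E\{x_n\,|\,\vec{z}=\vec{\zeta},\ \xi\in S_n(\vec{\zeta})\},
\]
or zero if $S_n(\vec{\zeta})$ has prior probability zero.
If $\vec{g}$ has radius $r$, then $\err_r-\err_\infty\le4B^2\epsilon$.
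\end{lemma}
\begin{proof}
Let $q(\vec{\zeta})\defn\Pr\{\xi\notin S_n(\vec{\zeta})|\vec{z}=\vec{\zeta}\}$.
Splitting the posterior according to whether $\xi\in S_n(\vec{\zeta})$ gives $|g_n-[\fmmse]_n|\le2Bq$.
Now use $\E q^2\le\E q\le\epsilon$ and \eqref{eq:pyth}.
\end{proof}

At a gate $n_c$ we always take $S_{n_c}(\vec{z})=\{\sigma_c=\sgn z_{n_c}\}$, which gives $g_{n_c}=A\sgn z_{n_c}$.
At a pixel that is identically zero we impose no restriction.
It remains to treat the pixels that a dot can visit.

\subsection{A $3\times3$ Denoiser That Cannot Be Matched}

\begin{theorem}[Impossibility]\label{thm:three}
There is an absolute constant $c>0$ such that, for every $R\ge1$,
\[
\Delta_2(1,R)\ge\frac{c}{R^3\ln(2R)} .
\]
\end{theorem}
\begin{proof}
Take $K=1$, $L=500R$, and $A^2=320\ln L$, and drop the index $c$.
Let $\Omega=\{-L/2,\dots,L/2\}\times\{-1,0,1\}$, so that $N\le4L$.
For $|j|\le L$, define the zigzag of pixels
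\[
P_j\defn\begin{cases}
(\lfloor j/2\rfloor,\ j\bmod2)&j\ge0\\
(\lfloor j/2\rfloor,\ (j\bmod2)-1)&j<0,
\end{cases}
\]
where $j\bmod2\in\{0,1\}$.
Put the gate at $(-1,1)$, and let $\vec{\gamma}(u)\defn A\sum_j\tri(u-j)\vec{1}_{P_j}$.
The window $W_1(P_j)$ contains every $P_k$ with $|k-j|\le2$, and it contains the gate if $|j|\le1$.

Let $G$ be the event that $|e_n|<A/4$ for all $n$.
It fails with probability at most $Ne^{-A^2/32}\le4L^{-9}$.
Say that the dot is \emph{detected} at $k$ if $z_{P_k}>A/4$.
On $G$, detection at $k$ implies $|u-k|<1$, and $|u-k|\le\frac12$ implies detection at $k$.

We check the hypotheses of Lemma~\ref{lem:loop}.
If $|u|\ge L/2$, every pixel lit by the dot is at least $L/4-1>R$ columns from the gate.
On $G$, the gate pixel reveals $\sigma$, and any detection reveals $\sgn u$ unless $|u|<1$.
Both error probabilities are at most $4L^{-9}+1/L\le1/250$.
Hence
\begin{align}
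\errJS_R-\err_\infty\ge\frac1{44A^2L^3}.
\label{eq:threeJS}
\end{align}

We now apply Lemma~\ref{lem:local} at the pixel $P_j$.
If there is no detection at $j-1$, $j$, or $j+1$, take $S=\{|u-j|\ge1\}$, on which $x_{P_j}=0$.
Otherwise take $S=\{|u-j|\le2\}$, and if $|j|\le1$ also require that $\sigma$ equal the sign of the noisy gate pixel.
In both cases $\xi\in S$ on $G$.

In the second case, the likelihood depends on $u$ only through the pixels $P_k$ with $|k-j|\le2$.
If $|j|\le1$, then $\sigma$ is fixed by a pixel in $W_1(P_j)$.
If $|j|\ge2$, then $\sgn u$ is almost surely constant on $S$, so $\sigma$ is irrelevant to the conditional law of $u$.
Thus $\vec{g}$ has radius $1$, and $\err_1-\err_\infty\le16A^2L^{-9}$.
For $L\ge500$ this is less than half of the right side of \eqref{eq:threeJS}.
\end{proof}

For this prior, the best $3\times3$ denoiser is smooth and nearly MMSE, and by the theorem its Jacobian is not symmetric.
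Asymmetry can therefore result from locality alone, with no error in training.

\section{Optimality of the Quadratic Rate}\label{sec:lower}

Up to logarithms, one dot costs a JS denoiser $R^{-2}$ in total squared error.
Its path occupies of order $R$ pixels, which accounts for the exponent $3$ in Theorem~\ref{thm:three}.
To reach the exponent $2$, we let many dots share one path.

\subsection{Many Dots on One Path}

Each dot receives its own signature, so that overlapping dots can be told apart by sparse decoding, as in compressed sensing \cite{Candes}.

\begin{lemma}[Shared path]\label{lem:many}
Let $L\ge500$ be even, and let $K,h\ge1$ and $s\ge3$ be integers with $(9K/L)^s\le L^{-10}$.
Put
\begin{gather*}
m\defn8sh,\qquad\delta^2\defn K^{-1/h}/6,\\
A\defn8\big(\sqrt{m+1}+\sqrt{20\ln L}\big)/\delta,\\
r_0\defn(5s+2)(m+1),\qquad R_0\defn(L/2-1)(m+1).
\end{gather*}
Then some one-dimensional gated-dot prior satisfies
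\begin{align}
\errJS_{R_0}-\err_{r_0}\ge\frac{K}{33(m+1)A^2L^3}-\frac{24A^2}{L^7}.
\label{eq:many}
\end{align}
\end{lemma}
\begin{proof}
\emph{Signatures.}
We need unit vectors $\vec{a}_1,\dots,\vec{a}_K\in\Real^m$, each at distance at least $\delta$ from the span of any $2s-1$ or fewer others.
Draw them independently and uniformly.
By \cite[Lemma~2.2]{Dasgupta}, for $\theta<1$ the projection of a random unit vector on a fixed $k$-dimensional subspace has squared norm at most $\theta k/m$ with probability at most $(\theta e^{1-\theta})^{k/2}$.
Each span has codimension at least $m/2$, so we may take $k=m/2$ and $\theta=2\delta^2$.
It suffices to test the largest subsets, so there are at most $K^{2s}$ conditions.
The probability that one of them fails is at most
$K^{2s}(2e\delta^2)^{m/4}=(e/3)^{m/4}<1$.
Fix vectors that satisfy all of them.

\emph{The prior.}
The image is a row of \emph{sites} $j=1-L,\dots,K+L$.
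Each site consists of $m$ code pixels followed by one extra pixel.
Since $K\le L$, we have $N\le3L(m+1)$.
The gate $n_c$ is the extra pixel of site $c$.
Dot $c$ has position $\theta_c\defn c+u_c$, and $\vec{\gamma}_c(u_c)$ equals $A\tri(\theta_c-j)\,\vec{a}_c$ on the code pixels of site $j$.

\emph{A likely event.}
Let $G$ be the event that the noise at every site has norm less than $\delta A/8$, and that every interval $[j,j+6s]$ with $j\in\Int$ contains at most $s$ dots.
By Gaussian concentration, the noise condition fails at a given site with probability at most $L^{-10}$.
The number of dots in a given interval is a sum of independent indicators with mean $\mu\le3sK/L$.
It reaches $s$ with probability at most $\mu^s/s!\le(9K/L)^s\le L^{-10}$.
Only intervals that start at a site need be considered, so $G$ fails with probability at most $6L^{-9}$.

\emph{Detection.}
At each site, fit the noisy code pixels in least squares by a combination of at most $s$ signatures, breaking ties by a fixed rule.
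Say that dot $c$ is \emph{detected} there if its fitted coefficient exceeds $A/4$.
On $G$, the true combination is among the candidates, so the fit differs from it by less than $\delta A/4$ in norm.
The difference involves at most $2s$ signatures, so each coefficient is wrong by less than $A/4$.
Hence, on $G$,
\begin{align}
|\theta_c-j|\le\tfrac12\ \Rightarrow\ c\text{ is detected at }j\ \Rightarrow\ |\theta_c-j|<1 .
\label{eq:detect}
\end{align}

\emph{JS denoisers.}
If $|u_c|\ge L/2$, dot $c$ lights only sites $j$ with $|j-c|\ge L/2$, whose pixels are farther than $R_0$ from $n_c$.
As in Theorem~\ref{thm:three}, we can guess $\sigma_c$ and $\sgn u_c$ with error probabilities at most $6L^{-9}+1/L\le1/250$.
By Lemma~\ref{lem:loop}, $\errJS_{R_0}-\err_\infty$ is at least the first term in \eqref{eq:many}.

\emph{Unconstrained denoisers.}
Call an integer $j$ \emph{quiet} if nothing is detected at $j-1$, $j$, or $j+1$; there are no detections outside the image.
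On $G$, \eqref{eq:detect} shows that no dot is at distance less than $1$ from a quiet integer.
It also shows that every other integer is at distance less than $2$ from some dot.

Consider a code pixel of site $i$.
On $G$, the interval $[i-1,i+5s+2]$ contains at most $s$ dots, and each is at distance less than $2$ from at most four integers.
Thus one of $i+1,\dots,i+5s$ is quiet, and the same holds to the left of $i$.
Let $j_-<i<j_+$ be the nearest quiet integers.
If either is more than $5s$ from $i$, take $S=\emptyset$.
Otherwise let $\mathcal{C}$ be the set of dots detected strictly between $j_-$ and $j_+$, and define $S$ by the conditions
\begin{align*}
\theta_c&\in[j_-+1,j_+-1]&&\text{for }c\in\mathcal{C},\\
\theta_c&\notin(j_--1,j_++1)&&\text{for }c\notin\mathcal{C},\\
\sigma_c&=\sgn z_{n_c}&&\text{for }c\in\mathcal{C},\ j_-<c<j_+ .
\end{align*}
By \eqref{eq:detect} and the quietness of $j_\pm$, we have $\xi\in S$ on $G$.

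On $S$, the dots in $\mathcal{C}$ light only sites strictly between $j_-$ and $j_+$, and the other dots light none of those sites.
The likelihood factors accordingly.
For $c\in\mathcal{C}$, either $\sigma_c$ is fixed by $S$, or $c\notin(j_-,j_+)$ and $\sgn u_c$ is constant on $S$.
In the latter case $\sigma_c$ is irrelevant to the conditional law of $\theta_c$.
So the posterior law of $(\theta_c)_{c\in\mathcal{C}}$ given $S$ depends only on sites within $5s+1$ of $i$.
These positions determine our code pixel, and hence $\vec{g}$ has radius $r_0$.
Lemma~\ref{lem:local} with $B=AL$ and $\epsilon=6L^{-9}$ gives $\err_{r_0}-\err_\infty\le24A^2L^{-7}$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Optimal exponent]\label{thm:lower}
Let $d\ge1$ and $t\defn R/r\ge2$.
\begin{enumerate}
\item There are absolute constants $c,C>0$ such that $\Delta_d(r,R)\ge c\,t^{-2}\ln^{-6}t$ whenever $r\ge C\ln^3t$.
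\item For each $\eta>0$ there are $c_\eta,r_\eta>0$ such that $\Delta_d(r,R)\ge c_\eta t^{-2-\eta}$ whenever $r\ge r_\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
A row of pixels is a box in $\Int^d$, so it suffices to treat $d=1$.
We first show that the right side of \eqref{eq:many} is a lower bound on $\Delta_1(r,R)$ if
\begin{align}
r\ge r_0\quad\text{and}\quad L\ge4t(5s+2)+2 .
\label{eq:dilate}
\end{align}
Let $q\defn\lfloor r/r_0\rfloor\ge r/(2r_0)$.
Interleave $q$ independent copies of the prior from Lemma~\ref{lem:many}, placing pixel $n$ of copy $k\in\{0,\dots,q-1\}$ at $qn+k$.
Denoising each copy at radius $r_0$ gives a denoiser of radius at most $r$.
Conversely, take a JS denoiser of radius $R$ and fix the noisy pixels of all copies but one.
On the remaining copy it acts as a JS denoiser of radius at most $R/q\le2tr_0\le R_0$.
By independence, its MSE on that copy is at least the value $\errJS_{R_0}$ from Lemma~\ref{lem:many}.
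This proves the claim.

For part 1, take $K=\lfloor L/25\rfloor$, $s=\lceil10\ln L\rceil$, and $h=\lceil\ln L\rceil$.
Lemma~\ref{lem:many} applies because $9/25<1/e$.
Since $K^{1/h}\le e$, we have $m=O(\ln^2L)$, $A^2=O(\ln^2L)$, and $r_0=O(\ln^3L)$.
For large $L$, the right side of \eqref{eq:many} is thus at least a constant times $L^{-2}\ln^{-4}L$.
Take $L=2\lceil C't\ln t\rceil$ with a large absolute constant $C'$.
Then \eqref{eq:dilate} holds for $r\ge C\ln^3t$ with a suitable $C$, and part 1 follows.

For part 2, fix an integer $h\ge\max\{2,3/\eta\}$, and take $s=10h$ and $K=\lfloor L^{1-1/h}/9\rfloor$.
Lemma~\ref{lem:many} applies for large $L$.
Now $m$ and $r_\eta\defn r_0$ depend only on $h$, and $A^2=O_h(L^{1/h}\ln L)$.
For large $L$, the right side of \eqref{eq:many} is at least $L^{-2-3/h}$.
Take $L=2\lceil C_ht\rceil$ with $C_h$ large enough for this and for \eqref{eq:dilate}.
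\end{proof}

The unconstrained denoisers in Theorems~\ref{thm:three} and~\ref{thm:lower} use the position of the pixel, but this is inessential.
Number the pixels and add the constant $Bk$ to the $k$th one.
This changes neither $\err_r$ nor $\errJS_R$.
A single sliding-window rule can now read the position by rounding $z_n/B$.
It fails with probability at most $e^{-B^2/8}$, at a mean-squared cost polynomial in $B$, so the same gaps are approached as $B\to\infty$.

\subsection{Relation to Existing Work}

The quantity $\err_r$ was studied for natural images by Levin et al.\ \cite{Levin}, and the denoiser attaining it underlies the local score models of Kamb and Ganguli \cite{Kamb}.
The gap $\err_r-\err_\infty$ has been bounded, in the language of scores, for smooth strongly log-concave Markov priors \cite{Gottwald} and in terms of conditional mutual information \cite{Liu}.
These works do not require the local denoiser to be a gradient.
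Gradient and unconstrained parametrizations have been compared experimentally in \cite{Salimans,Chao}.
We know of no earlier study of $\errJS_R-\err_r$ for general priors.
The bound \eqref{eq:jensen} follows readily from the patch constructions of \cite{Zoran,Hu}, and Lemma~\ref{lem:single} shows that equal-sized averaging cannot do better in order.

Several of our ingredients have precedents.
Approximating closed forms by local exact ones, through averaging over boxes, is part of Varadhan's nongradient method \cite{Varadhan}.
That method relies on a spectral gap, whereas Theorem~\ref{thm:upper} assumes nothing about mixing.
The balance of a bulk term against a boundary term in \eqref{eq:expand} resembles the entropy argument of Holley and Stroock \cite{Holley}.
The identity $D[\rho]=0$ is the vanishing of mixed differences familiar from Markov random fields \cite{Besag}.
Local dynamics whose equilibrium energy is long-ranged occur in the ABC model \cite{Evans}, which is close in spirit to our gated dots.

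\section{Conclusion}\label{sec:conclusion}

Jacobian symmetry is what allows the RED residual to be the gradient of a regularizer.
We showed that, for denoisers with a bounded receptive field, it has a price that no fixed enlargement of the field eliminates.
A mixture of Tweedie regularizers over patches of many sizes reduces the price to $O(\nu r^2/R^2)$ for every prior, and no regularizer achieves a better exponent uniformly in $r$.

These are worst-case statements about denoising error with exact knowledge of the prior.
They do not measure the price on natural images, or the reconstruction error of a solution to \eqref{eq:red}.
The logarithmic gap in \eqref{eq:main} remains open, as does the exact exponent for $r=1$, which we have placed between $2$ and $3$ when $d=2$.

\end{document}
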